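# Collapse of Two-Cluster ℓ₁ Fuzzy c-Means and Its Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ₁ fuzzy c-means algorithm always terminates, but from random initial memberships it may do so without ever moving its centers away from the median of the data. The probability of this collapse is studied for two clusters, zero stopping tolerance, and n independent points from a fixed density in dimension p ≥ 2. Under a regularity condition on the density and a genericity condition on an explicit p × p matrix A, the probability is proved to be n^{−D/2+o(1)}, where D is the Lyapunov (Kaplan–Yorke) dimension of A. The exponent is therefore not a count of unstable directions. When det A < 1, most collapsing runs last at least a constant times log n iterations. The exponent is evaluated in closed form for data on two overlapping squares.

## 1 Introduction

Fuzzy c-means with the ℓ₁ distance was introduced by Jajuga (1991) and by Bobrowski and Bezdek (1991). Miyamoto and Agusta (1995) computed its centers as weighted medians. Their centers lie on the finite grid of data coordinates, and from this they deduced that the algorithm terminates. They also reported that 16 of 120 runs from random memberships stopped almost at once with a useless partition, and they suggested restarting after an early stop.

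How likely is such a failure on a large sample? Random memberships put both centers near the coordinatewise median. If this configuration is unstable, one expects the centers to leave it, just as gradient descent almost surely avoids strict saddle points (Lee et al., 2016). However, the grid that forces termination can also hold the centers at an unstable point.

Earlier studies of collapse address a different question. For Euclidean fuzzy c-means, Yu, Cheng and Huang (2004) gave an eigenvalue criterion for the stability of the grand mean, and Winkler, Klawonn and Kruse (2011) studied attraction to it in high dimension. Lederman et al. (2026) showed that almost all balanced partitions are fixed points of crisp k-means in a noisy, high-dimensional regime. We know of no estimate of the probability that a c-means algorithm is captured by an *unstable* configuration.

This paper finds the exponent of that probability for two clusters and zero tolerance, under conditions (H1) and (H2) below. The answer can be guessed as follows. Measured in ranks, the separation of the centers is a lattice vector, initially spread over a ball of radius √n. An iteration acts approximately as a matrix A with eigenvalues λ_l, so after T iterations the ball has become an ellipsoid with semi-axes √n λ_l^T. If the separation were spread evenly over the lattice cells meeting this ellipsoid, it would vanish with probability about ∏ min(1, n^{−1/2}λ_l^{−T}). The best T gives n^{−D/2}, with D the dimension defined by Kaplan and Yorke (1979). We prove that the irregular spacing of the data makes this guess correct for generic A, and that the guess can fail for diagonal A.

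Counting the cells that cover an ellipsoid is the idea of Douady and Oesterlé (1980). A relation between rounding effects and fractal dimension was found for periods of chaotic maps by Grebogi, Ott and Yorke (1988). Collapse of discretized maps has been modeled by random mappings (see Diamond and Pokrovskii, 1999). Here no random model is postulated. The same sample is used at every iteration, and the main task is to show that it keeps supplying new randomness.

## 2 Cluster centers near the median

Let X_1, …, X_n be independent with density f on R^p, p ≥ 2, and let |·| be the ℓ₁ norm. Fix m > 1 and put q = 1/(m−1). The initial memberships u_{1k} are uniform on [0,1], independent of each other and of the data. Always u_{2k} = 1 − u_{1k}. The algorithm alternates two steps.

(a) Choose v_{ij} among X_{1j}, …, X_{nj} as a median for the weights u_{ik}^m. The previous value is kept if it is still a median.

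(b) With d_{ik} = |X_k − v_i|, set u_{1k} = d_{2k}^q/(d_{1k}^q + d_{2k}^q), or u_{1k} = 1 if both distances vanish.

It stops when (b) changes nothing. This happens eventually, because the iteration bound of Miyamoto and Agusta (1995) does not depend on their tolerance.

Place the origin at the coordinatewise median of f. We assume:

**(H1)** The density f is bounded. There are δ_0, C_0 > 0 such that f(x) ≤ e^{C_0|x−x′|} f(x′) whenever x and x′ differ only in one coordinate j and |x_j|, |x′_j| ≤ δ_0. The j-th marginal density has a value g_j > 0 at 0.

Write sgn(x) for the vector of signs of x, and define

Q = E[ sgn(X) sgn(X)ᵀ/|X| ],  G = diag(g_j),  M = (mq/4)Q,  A = 2MG^{−1}.

The matrix Q is finite because p ≥ 2. For each j, (H1) gives two orthants of positive probability that differ only in the j-th sign, so Q is positive definite. Hence A has eigenvalues λ_1 ≥ … ≥ λ_p > 0 and a basis of eigenvectors e_l. For a = Σ a^{(l)}e_l put ‖a‖ = max_l |a^{(l)}|.

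Throughout, n is large, and c, C are positive constants independent of n. Put

ν = log n,  B = ⌈ν^{1/2}⌉,  Λ = exp(ν^{2/3}),  K = √n/Λ,  ε = Λ^{−min(q,1)/3}.

The notation Õ(x) means O(ν^C x). We often use ν^{CB} = Λ^{o(1)} and ν^{C log Λ} = n^{o(1)}.

**Ranks.** Ranks run from −(n−1)/2 to (n−1)/2 in unit steps, and a *midpoint* is a rank ± 1/2. Let R_{kj} be the rank of X_{kj} in coordinate j. Let S_j(r) be n times the j-th coordinate of rank r. A *state* σ = (a,b) lists the ranks of v_1 and of v_2, and ‖σ‖ = max(‖a‖, ‖b‖). Put

y(σ) = n(v_1 − v_2) = (S_j(a_j) − S_j(b_j))_j,  ξ(σ) = y(σ) − G^{−1}(a − b).

A *successor* of σ is a state of weighted medians for the memberships that (b) assigns to σ. The run is a sequence σ_0, σ_1, … of successors, and its terminal state is its own successor.

**Regular samples.** Let h_0 = ν²/√n and let δ_1 be a small constant. A sample is *regular* if the following hold.

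(R1) For ranks |r|, |r′| ≤ δ_1 n, we have |S_j(r) − r/g_j| ≤ ν√n + Cr²/n and

|S_j(r) − S_j(r′) − (r−r′)/g_j| ≤ ν⁴|r−r′|^{1/2} + C|r−r′|(|r|+|r′|)/n.

(R2) For x ≥ h_0 and h_0 ≤ h ≤ δ_1, at most Cnx² points have |X_k| ≤ x. At most Cnh·min(x,1) of these have |X_{kj}| ≤ h.

(R3) The sum of sgn(X_k)sgn(X_k)ᵀ/|X_k| over |X_k| > 4h_0 equals nQ + O(nh_0).

(R4) Every orthant of positive probability contains at least cn points with all |X_{kj}| > h_0.

The sample is regular with probability 1 − O(n^{−p}). Indeed, the marginal densities are Lipschitz near 0, so (R1) follows from Bernstein's inequality for uniform spacings. Chernoff's bound gives (R4), and gives (R2) for dyadic x and h. In (R3) the terms are at most 1/h_0 and have variance O(ν), and the truncation changes their mean by O(h_0), so Bernstein's inequality applies again.

**Lemma 1.** Let the sample be regular, let (a′,b′) be a successor of σ = (a,b), and let y = y(σ).

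(i) If ‖σ‖ = Õ(√n), then a′ = My + Õ(1) and b′ = −My + Õ(1).

(ii) For every η > 0 there is δ′ > 0 such that, if Λ ≤ ‖σ‖ ≤ δ′n, both ‖a′ − A(a−b)/2‖ and ‖a′+b′‖ are at most η‖σ‖.

(iii) Suppose the ranks of σ lie in [−K,K] and ‖a−b‖ ≥ Λ. There are thresholds τ_{ij}(ρ) = ρ + Õ(1), nondecreasing in the midpoint ρ and depending only on σ and the table (R_{kj}), such that the new rank r of v_{ij} satisfies

τ_{ij}(r − ½) − ε ≤ (−1)^{i−1}(My)_j ≤ τ_{ij}(r + ½) + ε.  (1)

(iv) Suppose no data point has all its ranks in [−K,K], the ranks of σ lie in [−K/2,K/2], and |y| = O(K/Λ). Then (1) holds with τ_{ij}(ρ) = ρ.

*Proof.* Put w_{ik} = (2u_{ik})^m and Φ_{ij}(ρ) = ½ Σ_k w_{ik} sgn(ρ − R_{kj}). This function is nondecreasing, and equals ρ if all weights are 1. A rank r is a weighted median exactly when Φ_{ij}(r−½) ≤ 0 ≤ Φ_{ij}(r+½).

Let |v_1|, |v_2| ≤ h, where h ≥ h_0 is small, and put z = y/n. For |X_k| > 4h, Taylor's formula gives

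w_{ik} − 1 = (−1)^{i−1}(mq/2)(d_{2k} − d_{1k})/|X_k| + O(|z|h/|X_k|²),

and always |d_{2k} − d_{1k}| ≤ |z|. Let |ρ| = O(nh). Unless some coordinate of X_k is O(h), we have d_{2k} − d_{1k} = sgn(X_k)·z and sgn(ρ − R_{kj}) = −sgn(X_{kj}).

Now sum (R2) over dyadic shells. The sum of |X_k|^{−2} over |X_k| > 4h is O(n log(1/h)). The sum of |X_k|^{−1} over those of these points that have a coordinate O(h) is O(nh log(1/h)). The sum of |X_k|^{−1} over 4h_0 < |X_k| ≤ 4h is O(nh). With (R3) we obtain

Φ_{ij}(ρ) = ρ + (−1)^i(My)_j + ½ Σ_{|X_k|≤4h} (w_{ik} − 1) sgn(ρ − R_{kj}) + O(|y|h log(1/h)).  (2)

The last two terms are O(nh² log(1/h)). Take h = max(h_0, C‖σ‖/n). Monotonicity of Φ and (R1) then give (i) and (ii).

For (iii) and (iv) take h = h_0. Call a point *central* if all its ranks are at most ν³√n in absolute value. There are Õ(1) central points, and they include all points with |X_k| ≤ 4h_0. Each other central point has |w_{ik} − 1| = O(|z|/h_0). So the sum in (2) may be taken over the central points, with total error Õ(|y|/√n) = Õ(1/Λ).

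In case (iv) all nd_{ik} are at least cK. Hence w_{ik} − 1 = O(1/Λ), and the claim follows.

In case (iii) put d̃_{1k} = Σ_j |R_{kj} − a_j|/g_j, and define d̃_{2k} from b in the same way. For central k compute w̃_{ik} from these distances; for other k put w̃_{ik} = 1. For central k, (R1) gives nd_{ik} = d̃_{ik} + Õ(d̃_{ik}^{1/2}), and d̃_{1k} + d̃_{2k} ≥ cΛ. The weights are Hölder functions of d_{1k}/(d_{1k}+d_{2k}) with exponent min(q,1). Thus w_{ik} − w̃_{ik} = Õ(Λ^{−min(q,1)/2}) for central k, and we may take τ_{ij}(ρ) = ½ Σ_k w̃_{ik} sgn(ρ − R_{kj}). ∎

**Lemma 2.** Condition on a regular sample. With probability 1 − O(n^{−p}), all ranks of σ_0 lie in [−ν√n, ν√n]. Each such state has probability at most Cn^{−p}. Each state with ranks in [−√n, √n] has probability at least cn^{−p}.

*Proof.* The first claim follows from Hoeffding's inequality. Up to a null event, σ_0 = σ means that each of the 2p sums Σ_k u_{ik}^m sgn(R_{kj} − σ_{ij}) is, in absolute value, at most the weight u_{ik}^m of the point with R_{kj} = σ_{ij}.

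By (R4), choose p groups of ⌊cn⌋ points with linearly independent sign vectors, and condition on the memberships of all other points. The 2p sums are then a fixed invertible linear image of the p group sums of (u^m, (1−u)^m), plus a known vector.

We use the local limit theorem (Bhattacharya and Rao, 1976, Theorem 19.1): if i.i.d. vectors have nonsingular covariance and some power of their characteristic function is integrable, the densities of their normalized sums converge uniformly to the normal density. Here the phase ζ_1u^m + ζ_2(1−u)^m has a derivative with at most two monotone pieces. This derivative exceeds |ζ|^{1/2} in absolute value outside an interval of length O(|ζ|^{−c}). Integration by parts shows that the characteristic function is O(|ζ|^{−c}), so the theorem applies.

Thus the 2p sums have joint density at most Cn^{−p}. The density is at least cn^{−p} within any fixed multiple of √n of the conditional mean. If the ranks of σ are at most √n in absolute value, Chebyshev's inequality shows that, with probability at least c, this mean is O(√n) and the bounding weights are all at least 4^{−m}. ∎

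Let ω be the collection of gaps S_j(r+1) − S_j(r) between ranks in [−K,K]. Let P_0, with expectation E_0, be the law under which these gaps are independent exponentials with means 1/g_j. Only differences of S_j will matter, so under P_0 we measure S_j from the left end of this window. Let Ω be the event that

|S_j(r) − S_j(r′) − (r−r′)/g_j| ≤ 2ν⁴|r−r′|^{1/2} for all j and all |r|, |r′| ≤ K.

Regular samples satisfy Ω, and P_0(Ω^c) ≤ exp(−ν³).

**Lemma 3.** Let 𝒢 be generated by the rank table and the S_j(r) with |r| ≥ √n. Suppose (R1) holds for the two innermost of these ranks in every coordinate. Then, on Ω, the conditional density of ω given 𝒢 lies between c and C times its density under P_0.

*Proof.* There are O(√n) unknown coordinates, each confined to an interval of length O(n^{−1/2}) near 0. By (H1), ∏ f(X_k) varies by a bounded factor as they move. Up to this factor they are uniform order statistics, independently for each j.

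Fix j. Suppose there are N_0 unknown gaps of total length Z, of which N belong to ω and have total length Z′. The ratio of the two densities is γ_{N_0−N}(Z−Z′)/γ_{N_0}(Z), where γ_N is the gamma density of shape N and rate g_j. We have g_jZ − N_0 = Õ(√N_0), g_jZ′ − N = Õ(√N), and N/N_0 = O(1/Λ). By Stirling's formula the ratio tends to 1. ∎

We shall use one standard fact about P_0. Suppose S_j is known at some ranks, and r_− < r < r_+ are the nearest of them on either side of r. Then S_j(r) divides the interval between S_j(r_−) and S_j(r_+) in a Beta(r − r_−, r_+ − r) proportion. If this interval has length at least c(r_+ − r_−), then

the conditional density of S_j(r) is unimodal and at most C·min(r − r_−, r_+ − r)^{−1/2}.  (3)

A bounded unimodal density gives mass O(Nε) to the ε-neighborhood of a set having at most N points in every unit interval.

## 3 Probability of collapse

Our genericity condition is the following.

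**(H2)** The eigenvalues of A are distinct, no eigenvector has a zero entry, and λ_l² ≠ λ_{l′} for all l, l′. In particular no eigenvalue equals 1.

The first two requirements do not involve m, and for p = 2 they say that Q_{12} ≠ 0. The third excludes finitely many values of m.

Let κ be the largest integer in {0, …, p} with λ_1⋯λ_κ ≥ 1. The Lyapunov dimension of A is D = p if κ = p, and otherwise

D = κ + log(λ_1⋯λ_κ)/log(1/λ_{κ+1}).

Equivalently, D is the minimum over x ≥ 0 of the convex function

φ(x) = Σ_l max(0, 1 + x log λ_l).

If κ < p, then φ decreases strictly until it reaches this minimum at x = 1/log(1/λ_{κ+1}).

Let F_δ be the event of *collapse*: both centers remain within distance δ of the origin during the whole run.

**Theorem.** Assume (H1) and (H2). For every sufficiently small fixed δ > 0,

P(F_δ) = n^{−D/2+o(1)} as n → ∞.

If λ_1 < 1, then P(F_δ) → 1. If det A < 1, then conditionally on F_δ, with probability tending to 1, the number of iterations is at least (1 − o(1)) log n/(2 log(1/λ_{κ+1})).

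Three more lemmas are needed. The first is deterministic. Call a time t of a sequence (a_t) *isolated* if, for every j, the number |a_{tj}| is at distance at least c‖a_t‖ from 0 and from all |a_{t′j}| with t′ ≠ t.

**Lemma 4.** There are η, c, C > 0 and β < 1 with the following property. Suppose that ‖a_{t+1} − Aa_t‖ ≤ η‖a_t‖ and ‖a_T‖ < ‖a_t‖ for all t < T. Then ‖a_{t′}‖ ≤ Cβ^{t′−t}‖a_t‖ for t ≤ t′ ≤ T, and all but C times are isolated.

*Proof.* Fix a small θ, and take η much smaller than θ². For l < p let

χ_l = max_{l′>l}|a^{(l′)}| / max_{l′≤l}|a^{(l′)}|.

If χ_l ≤ 1/θ, its next value is at most

(λ_{l+1}χ_l + η/θ)/(λ_l − η/θ) ≤ β_0 max(χ_l, θ),

with β_0 < 1. So χ_l lies in [θ, 1/θ] only O(1) times, and once below θ it stays there. Call these times, and T, *exceptional*.

At any other time t, one component a_t^{(l)} exceeds all the others by a factor 1/θ. If λ_l > 1, the norm would increase from then on, contrary to ‖a_T‖ < ‖a_t‖. Hence λ_l < 1. Since e_l has no zero entry, there is β < 1 such that, for all j,

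|a_{tj}| ≥ c‖a_t‖,  |a_{t+1,j}| ≤ β|a_{tj}|,  ‖a_{t+1}‖ ≤ β‖a_t‖.

This proves the geometric decay.

Suppose that such a time t is not isolated, with a small enough constant. Then some ratio |a_{t′j}|/|a_{tj}| with t′ ≠ t lies strictly between β and 1/β. Each exceptional t′ accounts for O(1) values of t, by geometric decay. If t′ is not exceptional, the two norms are comparable, so |t − t′| = O(1), and an exceptional time must lie between t and t′. This again leaves O(1) values of t. ∎

A *path* is a sequence of states σ_0, …, σ_T, where T = O(ν) is a multiple of B, such that:

- for t < T, the ranks of σ_t lie in [−K/2, K/2] and ‖a_t‖ ≥ Λ, while ‖a_T‖ ≤ Λ²;
- a_t + b_t = Õ(1) and a_{t+1} = Aa_t + Õ(‖a_t‖^{1/2});
- all but O(1) times are isolated.

The implied constants are arbitrary but fixed. Being a path does not depend on the sample. A path is *admissible* if every step satisfies (1) with the thresholds of Lemma 1(iii). Given the rank table, this is a condition on ω. An admissible step has Õ(1) possible outcomes, and it satisfies

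a_{t+1} = Aa_t + Mξ(σ_t) + Õ(1).  (4)

**Lemma 5.** Fix the rank table of a regular sample. Under P_0, the expected number of admissible paths of length T is at most n^{o(1)} ∏_l min(λ_l^{−T}, √n), uniformly in the table and in T.

*Proof.* The case T = 0 is clear. Otherwise divide time into blocks [t, t+B), with t a multiple of B. A block is *good* if all its times are isolated. The *type* of a path records which blocks are good and, for t = 0, B, …, T, the power of two L(t) with L(t) ≤ ‖a_t‖ < 2L(t). There are ν^{O(ν/B)} = n^{o(1)} types, so we fix one. Define

W_l(T) = Λ²,  W_l(t) = max(λ_l^{−B}W_l(t+B), L(t)^{1/2}).

*Step 1: a box containing the path.* Within a block starting at t, with L = L(t),

a_{t+s} = A^s a_t + O(e^{CB}√L).  (5)

So ‖a_{t+s}‖ is comparable to ‖A^s a_t‖, whose logarithm is convex in s. Therefore λ_l^{−s}‖a_{t+s}‖^{1/2} is at most a constant times the larger of its values at s = 0 and s = B, and hence at most CW_l(t). Solving the recursion backwards gives

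|a_t^{(l)}|/W_l(t) ≤ |a_{t+B}^{(l)}|/W_l(t+B) + Õ(1).

Consequently

a_t^{(l)} = Õ(W_l(t)) for t = 0, B, …, T.  (6)

Put π_t = ∏_l W_l(t+B)/(λ_l^B W_l(t)). The l-th factor is 1 unless W_l(t) = √L. Also π_t ≥ e^{−CB}, because W_l(t+B) ≥ e^{−CB}√L.

Now fix an initial segment σ_0, …, σ_t. A *continuation* is a choice of the next B states that extends to a path of our type. Let Z be the number of admissible continuations, so Z ≤ ν^{CB}. Let ℋ be generated by the values of S at the ends of the window and at the ranks of σ_0, …, σ_{t−1}. Admissibility of the initial segment is ℋ-measurable. We claim that for a good block

E_0[Z 1_Ω | ℋ] = Õ(π_t).  (7)

*Step 2: branching is rare.* Follow the continuation for as long as it has exactly one admissible next state, revealing S along the way. At the current state (a,b), fix j and reveal all its values except S_j(a_j). The time is isolated, so a_j is at distance at least cΛ from all revealed ranks in coordinate j. If the revealed values are compatible with Ω, then (3) applies to S_j(a_j).

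Now (My)_j is M_{jj}S_j(a_j) plus a known number, and M_{jj} > 0. Two ranks can satisfy (1) only if ±(My)_j is within ε of a threshold. There are Õ(1) thresholds in a unit interval, so this has probability Õ(ε). Summing over coordinates and steps, we get

P_0(Z ≥ 2, Ω | ℋ) = Õ(ε).

*Step 3: the box is hard to hit.* Fix one continuation σ*, admissible or not, without looking at ω. By (5), every other continuation stays within e^{CB}√L of it. On Ω their values of ξ therefore differ by at most e^{CB}L^{1/4}. By (4), every admissible continuation ends at

a_{t+B} = A^B a_t + A^{B−1}Mξ(σ_t) + Σ_{s=1}^{B−1} A^{B−1−s}Mξ(σ*_{t+s}) + O(e^{CB}L^{1/4}).

The error is smaller than every W_l(t+B).

Reveal S at b_t and at the ranks of σ*_{t+1}, …, σ*_{t+B−1}. Since t is isolated, (3) shows that ξ(σ_t) still has density O(L^{−p/2}), if the revealed values are compatible with Ω. On Ω it lies in a cube of side Õ(√L). If Z ≥ 1, then (6) confines each (Mξ(σ_t))^{(l)} to a known interval of length Õ(λ_l^{−B}W_l(t+B)). Using this for the l with W_l(t) = √L, we get

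P_0(Z ≥ 1, Ω | ℋ) = Õ(π_t).

Since ν^{CB}ε is much smaller than e^{−CB}, Steps 2 and 3 prove (7).

*Step 4: multiplication.* Each of the O(1) other blocks has Z ≤ ν^{CB}π_t, with a larger C. There are only exp(O(ν²)) paths, so removing 1_Ω after each block adds a negligible exp(O(ν²) − ν³) to the expected count. By (6), there are Õ(∏ min(W_l(0), K)) choices of σ_0. The product of the π_t telescopes, and the expected count is at most

n^{o(1)} ∏_l [ min(W_l(0), K) · Λ²λ_l^{−T}/W_l(0) ].

Since W_l(0) ≥ Λ²λ_l^{−T}, the l-th factor is at most min(Λ²λ_l^{−T}, K). ∎

For the lower bound, write [x] for the rank vector nearest to x and abbreviate ξ(a) = ξ(a,−a). Consider the recursion

a_{t+1} = [My(a_t, −a_t)] = Aa_t + Mξ(a_t) + O(1).  (8)

A step is *clear* if every coordinate of My is farther than ε from the midpoints. Call a_0 *captured* if there is a T such that:

- the first T steps are clear, and a_0, …, a_T are O(K/Λ);
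- every state whose j-th ranks are at most max(|a_{Tj}|, 1) in absolute value, for all j, has |My| ≤ 1/4.

For a sample as in Lemma 1(iv), the algorithm follows (8) through clear steps. If a_0 is captured, it then never leaves this last set of states.

**Lemma 6.** If λ_1 > 1, the expected number of captured vectors under P_0 is at least n^{(p−D)/2−o(1)}.

*Proof.* If D = p, take a_0 = [0] and T = 0. The few gaps involved are small enough with probability at least c.

Otherwise put λ = λ_{κ+1} < 1, e = e_{κ+1}, and L_t = λ^t K/Λ. Call l *tight* if λ_l > √λ. Tight indices satisfy l ≤ κ. By (H2), there is α ∈ (½, 1) with λ_l < λ^α for all other l.

We choose a small constant η, a large constant H, and finally a large constant L_*. The block starting at time t now has length B_t = ⌈(log L_t)^{1/2}⌉. Let T be the first block endpoint with L_T < L_*. There are O(√ν) blocks, and L_T is large when L_* is.

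Consider starting vectors satisfying

- |a_0^{(l)}| ≤ √L_0 for tight l;
- |a_0^{(l)}| ≤ λ_l^{−T} for the other l ≤ κ;
- |(a_0 − L_0e)^{(l)}| ≤ ηL_0 for l > κ.

Put a_{−1} = [a_0/λ] and require ‖ξ(a_{−1})‖ ≤ H√L_0, which has probability at least c. A block [t, t′) *succeeds* if its steps are clear, ‖ξ(a_s)‖ ≤ L_s^α throughout it, and

‖ξ(a_{t′−1})‖ ≤ H√L_{t′},  |a_{t′}^{(l)}| ≤ √L_{t′} for tight l.

As long as these conditions have held, a_s = L_s(e + O(η)). Indeed, a tight component is at most e^{CB_t}L_t^α. In any other component the accumulated errors form a geometric sum of size O(L_s^α). For non-tight l ≤ κ, the initial value contributes at most λ_l^{s−T} ≤ L_s/L_T.

In particular every |a_{sj}| decreases by a factor close to λ at each step. Given the past values of ξ, the gaps between the ranks ±a_{t−1,j} are therefore uniform spacings of a known total.

We claim that, given such a past, the next block succeeds with probability at least

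c ∏_{l tight} (√λ/λ_l)^{B_t}.  (9)

Write L = L_t, and put r_s = [A^s a_t] = L_{t+s}(e + O(η)) for 0 ≤ s < B_t. The mean and variance of the beta distribution give, conditionally on the past,

E_0‖ξ(r_s)‖ ≤ C(λ^{s/2} + Hλ^s)√L,

where C does not depend on H. By Markov's inequality, for H and then L_* large, we have with probability at least ½

‖ξ(r_{B_t−1})‖ ≤ ½H√L_{t′}, and Σ_{s≥1} λ_l^{−s}‖ξ(r_s)‖ = O(√L) for all tight l.

Condition on such values of ξ(r_s), s ≥ 1. The coordinates of ξ(r_0) are then independent rescaled beta variables, with both parameters of order L and with means O(√L). By Stirling's formula, their joint density is at least cL^{−p/2} within any fixed multiple of √L of the origin. Define

ã = A^{B_t}a_t + Σ_{s≥0} A^{B_t−1−s}Mξ(r_s).

For tight l, the number λ_l^{1−B_t}ã^{(l)} equals (Mξ(r_0))^{(l)} plus a known number of size O(√L). So the inequalities |ã^{(l)}| ≤ ½√L_{t′} hold for all tight l with probability at least of the order (9).

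We discard two events, estimating their probabilities given only the past before the block. The first is that the inner spacings violate |ξ_j(r) − ξ_j(r′)| ≤ (log L)²|r_j − r′_j|^{1/2} for some r, r′, j. It has probability at most 1/L. The second is that a step is unclear although all earlier conditions have held. Each new value of y_j has a bounded unimodal density, so this has probability O(B_tε). Both probabilities are small compared with (9).

Outside these events, induction in (8) gives a_{t+s} = r_s + O(e^{CB_t}√L). Consequently ξ(a_{t+s}) − ξ(r_s) and a_{t′} − ã are O(e^{CB_t}L^{1/4}). Also ‖ξ(a_{t+s})‖ = O((log L)²√L_{t+s}) ≤ L_{t+s}^α. The block succeeds, which proves (9).

After the last block, 1 ≤ |a_{Tj}| < |a_{T−1,j}| ≤ CL_*. With conditional probability at least c, the gaps between ±a_{Tj} are small enough for capture. Multiplying (9) over the blocks and counting the starting vectors, we obtain an expectation of at least

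n^{−o(1)} L_0^{p−κ} ∏_{l≤κ} λ_l^{−T}.

Here we used √L_0·λ^{T/2} = √L_T ≥ 1. Both L_0 and λ^{−T} equal n^{1/2−o(1)}, so the expression is n^{(p−D)/2−o(1)}. ∎

**(Proof of the theorem)**

*Upper bound.* At a cost of O(n^{−p}), assume that the sample is regular and that σ_0 has its ranks in [−ν√n, ν√n]. On F_δ all ranks are O(δn), so Lemma 1(ii) is available with a small η. The linear map appearing there has no eigenvalue 1. Hence the terminal state has ‖σ‖ < Λ, and in particular the final centers are within n^{−1+o(1)} of each other.

Let T_1 be the first time t ≥ 1 with ‖a_t‖ < Λ. By Lemma 1(i), a_1 = Õ(√n) and a_1 + b_1 = Õ(1). For 1 ≤ t < T_1, induction with Lemma 1(ii) shows that a_t + b_t and a_{t+1} − Aa_t are O(η‖a_t‖). So Lemma 4 applies, and all ranks up to time T_1 are Õ(√n). Lemma 1(i) and (R1) now improve these estimates to those in the definition of a path.

By geometric decay, there is t_0 = O(log Λ), with 1 ≤ t_0 ≤ T_1, such that all ranks lie in [−K/2, K/2] from time t_0 to time T_1. Let T be the largest multiple of B with t_0 + T ≤ T_1. Then T = O(ν) and ‖a_{t_0+T}‖ ≤ e^{CB}Λ ≤ Λ². By Lemma 1(iii), the states from time t_0 to time t_0 + T form an admissible path.

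We next count the initial states that can lead in this way to a given σ_{t_0}. By Lemma 1(i), σ_t determines y(σ_{t−1}) up to Õ(1). For t ≥ 2 we also have a_{t−1} + b_{t−1} = Õ(1), so (R1) leaves Õ(1) choices of σ_{t−1}. For t = 1 there are Õ(n^{p/2}) choices of b_0, and then Õ(1) choices of a_0. The total is n^{p/2}ν^{O(log Λ)} = n^{p/2+o(1)}.

By Lemma 2, given the sample, each admissible path is therefore followed with probability at most n^{−p/2+o(1)}. By Lemmas 3 and 5, the probability of collapse with a given T is at most

n^{−p/2+o(1)} ∏_l min(λ_l^{−T}, √n) = n^{−φ(2T/ν)/2+o(1)}.  (10)

Summing over T gives the upper bound.

*Lower bound.* If λ_1 < 1, Lemma 1 shows that ‖σ‖ decreases while it is at least Λ, and that a state of norm below Λ has successors of norm O(Λ). Thus P(F_δ) → 1.

Let λ_1 > 1. Fix a rank vector a_0 = O(K/Λ) and a rank vector b ∈ [K/4, K/3]^p. Count the a with all |a_j − b_j| ≤ K/8 for which My(a,b) is within 1/4 of a_0 in every coordinate. Under P_0, the nonzero values of S_j(a_j) − S_j(b_j) form independent Poisson processes of rates g_j, truncated far outside the relevant range. So the expected count is at least (1 − o(1))2^{−p} det G/det M.

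This count depends only on gaps with ranks in [K/8, K/2], so it is independent of whether a_0 is captured. Let N(ω) be the total number of states (a,b) obtained from captured vectors a_0. By Lemma 6,

E_0 N ≥ cK^p n^{(p−D)/2−o(1)} = n^{p−D/2−o(1)}.

Also N ≤ n^p.

Let V ∈ 𝒢 be the event that no data point has all its ranks in [−K,K]. In a regular sample, such a point must fall in a box with sides O(K/n) determined by the other points. Hence P(V^c) ≤ Cn(K/n)^p + o(1) → 0. For a regular sample in V, Lemma 1(iv) shows that each of the N states leads to collapse. Lemmas 2 and 3 give

P(F_δ) ≥ cn^{−p} E[N; V, regular] ≥ cn^{−p}(cE_0N − O(1)) = n^{−D/2−o(1)}.

*Duration.* Suppose det A < 1, and fix 0 < x < 1/log(1/λ_{κ+1}). A collapsing run with at most xν/2 iterations has T ≤ xν/2. By (10), such runs have probability at most n^{−φ(x)/2+o(1)}. Since φ(x) > D, this is o(P(F_δ)). ∎

The condition on eigenvectors cannot be dropped. Suppose that A is diagonal, with r entries above 1 and the others below 1, where 0 < r < p. Start from b ∈ [K/4, K/3]^p, with a_j = b_j in the r unstable coordinates and |a_j − b_j| ≤ K/Λ in the others. Given a regular sample, this has probability n^{−r/2−o(1)} by Lemma 2. By Lemma 3, with probability at least c the sample is regular, lies in V, and has very small gaps between the ranks in [−1,1]. Lemma 1(iv) then keeps the unstable ranks in [−1,1] and the others O(K/Λ). Thus P(F_δ) ≥ n^{−r/2−o(1)}, although D > r.

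## 4 Numerical examples

Example 1 of Miyamoto and Agusta (1995) is the uniform distribution on two unit squares that overlap in a small square, whose side we denote by 2γ. After centering, the region is the union of [−γ, 1−γ]² and its negative. It satisfies (H1), with g_1 = g_2 = 2(1−γ)/(2−4γ²).

The integral of 1/|x| over [0,s] × [0,t] is (s+t)log(s+t) − s log s − t log t. Applying this in each quadrant shows that the eigenvectors of A are (1,1) and (1,−1), with eigenvalues

λ_1 = (2m/(m−1)) log 2,

λ_2 = (2m/(m−1)) · [−γ log(2γ) − (1−γ)log(1−γ)]/(1−γ).

Table 1 evaluates these formulas for m = 2, where λ_1 = 2.773. Condition (H2) holds in every row. No simulation is involved.

Table 1: The exponent of the collapse probability for overlapping squares, m = 2.

| overlap 2γ | λ_2 | det A | exponent D/2 |
|---|---|---|---|
| 0.3 | 1.500 | 4.16 | 1 |
| 0.2 | 1.137 | 3.15 | 1 |
| 0.1 | 0.690 | 1.91 | 1 |
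| 0.02 | 0.198 | 0.55 | 0.815 |
| 0.002 | 0.029 | 0.08 | 0.644 |

Three points deserve mention.

(a) Each of the last three rows has exactly one unstable direction, yet their exponents differ.

(b) Better separated squares are asymptotically more likely to collapse. The exponent tends to 1/2 as the overlap shrinks.

(c) The first three rows are the cases tested by Miyamoto and Agusta, who saw 6 failures in 30 runs for n = 1,000 and 4 in 30 for n = 10,000. An asymptotic theorem cannot decide what happened at these sizes. The contrast with n^{−1+o(1)} does suggest that their positive stopping tolerance, whose value is not reported, played a part.

## 5 Conclusions

Under (H1) and (H2), two-cluster ℓ₁ fuzzy c-means with random memberships and zero tolerance collapses with probability n^{−D/2+o(1)}. There are three regimes.

(i) If λ_1 < 1, collapse is asymptotically certain.

(ii) If det A ≥ 1, the exponent is p/2, the same as for starting with coincident centers.

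(iii) If λ_1 > 1 > det A, the exponent lies strictly between 1/2 and p/2 and depends on ratios of logarithms of eigenvalues.

In cases (i) and (iii), a rule that restarts only those runs that stop within a fixed number of iterations misses almost all collapses. A positive tolerance only shortens the run, so the lower bound on the probability of collapse holds for every tolerance.

We have not determined the factor n^{o(1)}, the exponent for nongeneric A, or the exponent for more clusters. With c clusters the linearized iteration consists of c − 1 copies of A. This suggests the exponent (c−1)D/2, which we leave as a conjecture.
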